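# Universal Shannon entropy estimation for linear processes and the role of the mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one estimator can recover the Shannon entropy $S(f)$ of the marginal law of every linear process with finite variance. If the mean is known, the answer is yes. The integral estimator, with a bandwidth computed from the maximum of the periodogram, converges in $\mathcal L^2$ with no condition on the memory, the innovation law or the smoothness of $f$. If the mean is unknown, no estimator is consistent, although $S(f)$ does not depend on the mean. Even if the mean is known, no estimator converges almost surely for every linear process. The same three conclusions hold for estimating $f$ in $\mathcal L^1$.

**Keywords:** linear process, Shannon entropy, kernel estimation, universal consistency, periodogram

## 1 Introduction

Suppose that the observations $X_1,X_2,\dots$ share a density $f$. Their Shannon entropy is
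$$S(f)=-\int f(x)\log f(x)\,dx .$$
Beirlant et al. [3] survey its estimation from independent data, including the resubstitution estimator of Ahmad and Lin [2]. In that setting consistency requires no smoothness. Devroye and Györfi [8] proved that the Kozachenko–Leonenko estimator is consistent in mean whenever $S(f)$ and $E\log(1+|X_1|)$ are finite.

This paper concerns the linear process
$$X_t=\sum_{j=0}^\infty a_j\varepsilon_{t-j},\tag{1}$$
with square summable coefficients and independent, identically distributed (i.i.d.) innovations of mean zero and finite variance. Fortune and Sang [9] proved that a truncated kernel integral estimator converges to $S(f)$ almost surely and in $\mathcal L^2$. They assume short memory and an innovation density with two bounded, square integrable derivatives, and they leave long memory open. Young and Dunson [19] treat nearest neighbor estimators under a mixing condition. For the quadratic entropy of (1), see Sang, Sang and Xu [16] and Xiong and Xu [18].

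Results on estimating $f$ itself also restrict the process. They assume conditional densities (Györfi [10]; Wu and Mielniczuk [17]), a rate of decay of dependence (Dedecker and Prieur [7]), an underlying Gaussian process (Hall, Lahiri and Truong [12]), or a known bound on the variation of $f$ (Nobel, Morvai and Kulkarni [13]). Some restriction is necessary, since Adams and Nobel [1] showed that no density estimator is consistent for all stationary ergodic processes. To our knowledge, it has not been decided whether the representation (1) alone is enough.

Among the assumptions of [9], the zero mean looks like a mere normalization. Adding a constant to the data changes neither $S(f)$ nor their estimator. We ask whether it is still a mere normalization when the memory and density conditions are removed, and which of the two modes of convergence survives. We find that a universally consistent estimator exists when the mean is known and does not exist otherwise. Convergence in $\mathcal L^2$ survives, and almost sure convergence does not.

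We use the following notation. The $N(0,h^2)$ density is $\varphi_h$, and $Z$ is a standard normal variable independent of the other variables present. For a law $\nu$ with finite variance, $S(\nu)\in[-\infty,\infty)$ is the entropy of its density, and $S(\nu)=-\infty$ if it has none. We put $S_h(\nu)=S(\nu*\varphi_h)$, and $\mathcal W$ denotes the quadratic Wasserstein distance. In these expressions a random variable stands for its law. The law of $X_0$ is $\mu$, and $\mu_n$ is the empirical measure of $X_1,\dots,X_n$. We write $\|a\|$ for the $\ell^2$ norm of a sequence and set $a_j=0$ for $j<0$. An *estimator* is any sequence of Borel functions $T_n:\mathbb R^n\to[-\infty,\infty]$. Finally, let
$$M_n=\max_{\omega}\Big|\frac1n\sum_{t=1}^nX_te^{-it\omega}\Big|,$$
so that $nM_n^2$ is the maximum of the periodogram of the uncentered data.

We shall refer to the following *process and bandwidth conditions*.

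- **P.1** The $\varepsilon_k$ are i.i.d. with $E\varepsilon_k=0$ and $E\varepsilon_k^2=1$, and $0<\|a\|<\infty$.
- **B.1** The random bandwidth satisfies $H_n\ge(M_n+n^{-1/2})^{1/5}$.
- **B.2** $H_n\to0$ almost surely, and $\sup_nEH_n^2<\infty$.

Unit variance in **P.1** can always be arranged by rescaling the coefficients.

Section 2 states the results and Section 3 proves them. The appendix lists the known inequalities that the proofs use.

## 2 Main Results

Define the kernel estimator and the integral estimator by
$$f_n(x)=\frac1n\sum_{t=1}^n\varphi_{H_n}(x-X_t),\qquad \widehat S_n=-\int f_n(x)\log f_n(x)\,dx .$$

**Theorem 2.1.** *Assume **P.1**. The bandwidth $H_n=(M_n+n^{-1/2})^{1/5}$ satisfies **B.1** and **B.2**. For any bandwidth satisfying these two conditions,*
$$\lim_{n\to\infty}E\big(\widehat S_n-S(\mu)\big)^2=0$$
*if $S(\mu)$ is finite, and $\widehat S_n\to-\infty$ almost surely if $S(\mu)=-\infty$.*

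**Corollary 2.1.** *Assume **P.1**, **B.1** and **B.2**. If $X_0$ has a density $f$, then $E\int|f_n-f|\to0$.*

The negative results already hold in a small class. Let $\mathcal R$ consist of the processes (1) for which $P(\varepsilon_k=\pm1)=1/2$, all $a_j\ge0$, $\|a\|\le1$, and $X_0$ has a density $f\le5$. On this class $-\log5\le S(f)\le\frac12\log(2\pi e)$.

**Theorem 2.2.** *Let $\delta>0$. There is no estimator such that*
$$T_n(m+X_1,\dots,m+X_n)\to S(f)\quad\text{in probability}$$
*for every process in $\mathcal R$ and every $m\in[-\delta,\delta]$. In particular, no translation invariant estimator is consistent on $\mathcal R$.*

**Theorem 2.3.** *Suppose that $T_n(X_1,\dots,X_n)\to S(f)$ in probability for every process in $\mathcal R$. Then there is a process in $\mathcal R$ with $S(f)>1/2$ for which*
$$\liminf_{n\to\infty}T_n(X_1,\dots,X_n)\le0\quad\text{almost surely}.$$
*In particular, no estimator converges to $S(f)$ almost surely throughout $\mathcal R$.*

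**Corollary 2.2.** *No density estimator is $\mathcal L^1$-consistent in probability for all the shifted processes of Theorem 2.2. No density estimator is almost surely $\mathcal L^1$-consistent throughout $\mathcal R$.*

**Remark 2.1.** Theorem 2.1 covers all long memory processes with finite variance, and it allows discrete innovations. It also shows that the hypothesis of Theorem 2.3 can be met. The exponent $1/5$ has not been optimized, and we claim no rate of convergence.

**Remark 2.2.** The estimator of [9], with any deterministic bandwidths and thresholds, is translation invariant. So are the usual resubstitution, spacing, nearest neighbor and cross-validated estimators. By Theorem 2.2, each of them fails somewhere in $\mathcal R$, and so does $\widehat S_n$ if the sample mean is first subtracted from the data. There is no conflict with [9], where the innovations have a density. Corollary 2.2 shows that the obstruction of Adams and Nobel [1] already occurs among linear processes with unknown mean.

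**Remark 2.3.** The mechanism can be described informally as follows. A long run of small equal coefficients adds to the sample a random level that is nearly constant in time. This level smooths the marginal law but only translates the empirical law. If the mean is known, $M_n$ reveals the size of the level and of its analogues at other frequencies. If the mean is unknown, the level cannot be told from the mean. Almost sure convergence fails because, as $n$ grows, the apparent level can return close to zero infinitely often.

Two ideas in our constructions come from earlier work. Diagonalizing against densities with a frozen binary digit is the method of [1, 13]. That nonergodic processes arise as limits of linear ones was shown by Bickel and Bühlmann [4]. A gap between weak and strong universal consistency is also known in forecasting; see [11].

## 3 Proofs

In Lemmas 3.2–3.4 we assume **P.1**. The constants $c,C>0$ may depend on the process but not on $n$. Let $\gamma(k)=EX_0X_k$, and let $nr_n^2$ be the largest eigenvalue of the matrix $(\gamma(s-t))_{s,t\le n}$. The facts (A1)–(A6) are stated in the appendix.

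**Lemma 3.1.** *(i) Let $0<h\le1$, and let $g_1,g_2\le1/h$ be densities with finite variance. If $s^2$ is the variance of $g_1$, then, with an absolute constant $C$,*
$$S(g_1)-S(g_2)\le C\|g_1-g_2\|_1^{1/2}\big(1+s+\log(1/h)\big).$$
*(ii) For $h>0$ and square integrable $Y,Y'$, we have $|S_h(Y)-S_h(Y')|\le\mathcal W(Y,Y')/h$.*

**Proof.** (i) We may assume $\delta=\frac12\|g_1-g_2\|_1>0$. Write $g_k=\min(g_1,g_2)+\delta q_k$ with densities $q_k$. Then $q_1$ has variance at most $s^2/\delta$, and $q_2\le1/(h\delta)$. By (A1) and (A2),
$$S(g_1)-S(g_2)\le-\delta\log\delta-(1-\delta)\log(1-\delta)+\frac\delta2\log\frac{2\pi es^2}{\delta}+\delta\log\frac1{h\delta},$$
which gives the bound.

(ii) Inequalities of this kind are known; see [14]. By (i) and approximation, it suffices to prove the bound $\|Y-Y'\|_2/h$ when $(Y,Y')$ takes finitely many values. Put
$$Y_s=Y+s(Y'-Y),\qquad p_s(x)=E\varphi_h(x-Y_s),\qquad q_s(x)=E[(Y'-Y)\varphi_h(x-Y_s)].$$
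Then $\partial_sp_s=-q_s'$, so $\frac d{ds}S(p_s)=-\int q_sp_s'/p_s$. The Cauchy–Schwarz inequality gives $\int q_s^2/p_s\le E(Y'-Y)^2$ and $\int(p_s')^2/p_s\le h^{-2}$. One more application bounds the derivative in absolute value by $\|Y-Y'\|_2/h$. ∎

Fix $B_0$ such that the law $\rho$ of $\varepsilon_0$ given $|\varepsilon_0|\le B_0$ has variance $v_0>0$. Put $\theta=P(|\varepsilon_0|\le B_0)$ and $c_0=\sqrt{\theta v_0}$.

**Lemma 3.2.** *Let $\eta_j$ be i.i.d., centered and square integrable, with a law that dominates $\theta$ times a translate of $\rho$. Let $|b_j|\le\alpha$ and $\tau=\|b\|<\infty$. Then there is a square integrable $W$ such that*
$$\mathcal W\Big(\sum_j b_j\eta_j,\;W+c_0\tau Z\Big)\le C\alpha,$$
*where $C$ depends only on $B_0$.*

**Proof.** Realize $\eta_j=\eta_j'+\beta_j\chi_j$. Here the $\chi_j$ are i.i.d. with the centered version of $\rho$, the $\beta_j$ are Bernoulli($\theta$), and the pairs $(\eta'_j,\beta_j)$ are i.i.d. and independent of $(\chi_j)$. Let $W=\sum b_j\eta_j'$.

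Given the pairs, $\sum b_j\beta_j\chi_j$ has independent centered terms bounded by $2B_0\alpha$, and its variance is $V=v_0\sum b_j^2\beta_j$. Applying (A4) conditionally gives $\mathcal W(\sum b_j\eta_j,W+\sqrt VZ)\le C\alpha$. Finally, $EV=c_0^2\tau^2$, and for $\tau>0$,
$$E(\sqrt V-c_0\tau)^2\le \operatorname{Var}(V)/EV\le v_0\alpha^2.\qquad∎$$

The next lemma shows that the observable quantity $M_n$ is rarely much smaller than $r_n$.

**Lemma 3.3.** *We have $\gamma(0)/n\le r_n^2\to0$, and $M_n\to0$ almost surely. For all $x>0$,*
$$P(M_n+n^{-1/2}\le x)\le C(x/r_n)^{2/3}.\tag{2}$$

**Proof.** The first claim follows from $\gamma(0)\le nr_n^2\le2\sum_{k=0}^{n-1}|\gamma(k)|$ and $\gamma(k)\to0$. The second is the usual uniform Wiener–Wintner argument. By (A5) with $z_t=X_te^{-it\omega}$ and the ergodic theorem,
$$\limsup_nM_n^2\le\frac4K\sum_{k=0}^{K-1}|\gamma(k)|\quad\text{almost surely},$$
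and we let $K\to\infty$.

For (2), we first use Gallagher's large sieve argument to find a frequency carrying variance of order $r_n^2$. Let $F$ be the spectral measure of the process, and divide the circle into $n$ arcs $I$ of length $2\pi/n$. If $p(\lambda)=\sum_{t=1}^nv_te^{it\lambda}$ with $\sum|v_t|^2=1$, then
$$\sum_I\sup_I|p|^2\le\frac n{2\pi}\int|p|^2+2\int|pp'|\le(1+4\pi)n .$$
Since $nr_n^2$ is the maximum of $\int|p|^2dF$, some arc has $F(I)\ge r_n^2/(1+4\pi)$. Let $\omega$ be its center. On this arc $|n^{-1}\sum_te^{it(\lambda-\omega)}|\ge2/\pi$.

Hence the real or the imaginary part of $n^{-1}\sum_tX_te^{-it\omega}$ is a variable $Y=\sum b_k\varepsilon_k$ with
$$|Y|\le M_n,\qquad \|b\|\ge cr_n,\qquad |b_k|\le\frac1n\sum_{t=1}^n|a_{t-k}|\le\frac{\|a\|}{\sqrt n}.$$
We may assume $n^{-1/2}\le x\le r_n$. Put $y=x^{2/3}r_n^{1/3}\ge x$. Lemma 3.2 and Chebyshev's inequality give
$$P(|Y|\le x)\le P\big(|W+c_0\|b\|Z|\le2y\big)+\frac{Cx^2}{y^2}\le\frac{Cy}{r_n}+\frac{Cx^2}{y^2}.$$
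This is (2). ∎

**Lemma 3.4.** *With $h=r_n^{1/4}$, we have $E\big(S_h(\mu)-S_h(\mu_n)\big)_+^2\to0$.*

**Proof.** Put $B=h^{-5/4}$ and $\alpha=h^{9/8}$. Take $n$ so large that $h\le1/2$ and $B\ge B_0$.

*Step 1: splitting the innovations.* Let $I_k=1\{|\varepsilon_k|>B\}$, $m_B=E[\varepsilon_0\mid I_0=0]$ and $\zeta_k=I_k\varepsilon_k+(1-I_k)m_B$. If $I_k=0$, set $\xi_k=\varepsilon_k-m_B$. If $I_k=1$, draw $\xi_k$ independently from the law of $\varepsilon_0-m_B$ given $I_0=0$.

The sequence $(\xi_k)$ is independent of $(I_k,\zeta_k)_k$. Both $\xi_k$ and $\zeta_k$ are centered, and
$$\varepsilon_k=\xi_k+\zeta_k-I_k\xi_k,\qquad|\xi_k|\le2B,\qquad E\xi_k^2\le2,\qquad EI_k\le B^{-2}.$$
Also $\|\zeta_0\|_2\to0$ as $n\to\infty$.

Let $U_t=\sum a_j\xi_{t-j}$, $V_t=\sum a_j\zeta_{t-j}$ and $X_t'=U_t+V_t$, and let $\mu_n'$ be the empirical measure of $X_1',\dots,X_n'$. Since $\|X_t-X_t'\|_2\le C/B$, Lemma 3.1(ii) gives
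$$|S_h(\mu)-S_h(X_0')|+E|S_h(\mu_n)-S_h(\mu_n')|\le\frac C{Bh}=Ch^{1/4}.\tag{3}$$

*Step 2: concentration given $\zeta$.* Define
$$\phi_n(u)=\frac1n\sum_{t=1}^ne^{iuX_t'},\qquad D_k=\frac1n\sum_{t=1}^na_{t-k}e^{iuX_t'},\qquad w_k=\frac1n\sum_{t=1}^na_{t-k}^2 .$$
By the definition of $r_n$,
$$\sum_k|D_k|^2=\frac1{n^2}\sum_{s,t}\gamma(s-t)e^{iu(X_s'-X_t')}\le r_n^2,\qquad \sum_kw_k^2\le\frac{\gamma(0)^2}n\le Cr_n^2 .$$
We have $\partial\phi_n/\partial\xi_k=iuD_k$ and $|\partial D_k/\partial\xi_k|\le|u|w_k$. Thus, as a function of $\xi_k\in[-2B,2B]$ alone, $\phi_n(u)$ has Lipschitz constant at most $|u|(|D_k|+4B|u|w_k)$. By (A6),
$$\operatorname{Var}(\phi_n(u)\mid\zeta)\le Cr_n^2(u^2+B^2u^4).$$

Let $g=\mu_n'*\varphi_h$ and $\bar g=E[g\mid\zeta]$. Plancherel's theorem and $r_n^2=h^8$ yield
$$E\int(g-\bar g)^2\le Cr_n^2(h^{-3}+B^2h^{-5})\le Ch^{1/2}.$$
The second moments of $g$ and $\bar g$ have bounded expectations. Splitting the line at $|x|=A=h^{-1/10}$, we obtain
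$$E\|g-\bar g\|_1\le C(A^{1/2}h^{1/4}+A^{-2})\le Ch^{1/5}.$$
The density $\bar g$ is an average of translates of the density of $U_0+hZ$, so $S(\bar g)\ge S_h(U_0)$. Lemma 3.1(i) and the Cauchy–Schwarz inequality now give
$$E\big(S_h(U_0)-S_h(\mu_n')\big)_+\le Ch^{1/10}\log(1/h).\tag{4}$$

*Step 3: the large innovations add little entropy.* Let $\mathcal I=\{j:|a_j|>\alpha\}$, which has at most $C\alpha^{-2}$ elements. Put $\tau^2=\sum_{j\notin\mathcal I}a_j^2$ and $V'=\sum_{j\notin\mathcal I}a_j\zeta_{-j}$. The variable $V_0-V'$ is constant outside an event of probability at most $C(\alpha B)^{-2}=Ch^{1/4}$. By Lemma 3.1(i) and translation invariance,
$$S_h(X_0')\le S_h(U_0+V')+Ch^{1/8}\log(1/h).\tag{5}$$

The law of $\xi_0$ dominates $\theta$ times a translate of $\rho$. Apply Lemma 3.2 to $\sum_{j\notin\mathcal I}a_j\xi_{-j}$, and absorb the other terms of $U_0$ into $W$. This gives $\mathcal W(U_0,W+c_0\tau Z)\le C\alpha$, and we take $W,Z,V'$ independent. With $\ell=(h^2+c_0^2\tau^2)^{1/2}$, three applications of Lemma 3.1(ii) give
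$$\begin{aligned}S_h(U_0+V')&\le S_\ell(W+V')+C\alpha/h\\&\le S_\ell(W)+\tau\|\zeta_0\|_2/\ell+C\alpha/h\\&\le S_h(U_0)+\|\zeta_0\|_2/c_0+2Ch^{1/8}.\end{aligned}\tag{6}$$

Let $G_n=(S_h(\mu)-S_h(\mu_n))_+$. By (3)–(6), there are numbers $e_n\to0$, $e_n\ge0$, with $E(G_n-e_n)_+\le Ch^{1/10}\log(1/h)$. By (A1), $G_n\le C\log(1/h)$. Therefore $EG_n^2\le2e_n^2+Ch^{1/10}\log^2(1/h)\to0$. ∎

The remaining two lemmas serve the negative results, and in them $P(\varepsilon_k=\pm1)=1/2$. Write $X^a$ for the process with coefficients $a$, and write $a\in\mathcal R$ if $X^a\in\mathcal R$. For $v\ge0$, let $P_{a,v}$ be the law of
$$(X_t^a+\sqrt v\,Z)_{t\ge1},$$
with the *same* $Z$ for all $t$. Let $f_{a,v}$ be its marginal density. We drop $v$ when it is zero. The Borel events depending on the first $n$ coordinates form the class $\mathcal B_n$.

For $j\ge1$, call the coefficient $a_{4^j}$ the $j$th *digit*, and call the index set $[2\cdot4^j,3\cdot4^j]$ the $j$th *zone*. A sequence $a$ is *simple* if the following hold.

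- The $j$th digit is $0$ or $2^{-j}$, and it is $2^{-j}$ for all large $j$.
- There are finitely many other nonzero terms. They are positive dyadic rationals and lie in zones.

If $a$ is simple, $J$ is large and $d=2^{-J}$, then
$$X_0^a=Y+dU.\tag{7}$$
Here $dU$ is the contribution of the digits $j>J$, so $U$ is uniform on $[-1,1]$. The variable $Y$ is independent of $U$. Its coefficients are multiples of $d$, so it takes finitely many values in a coset of $2d\mathbb Z$. Thus $f_a$ is a step function, equal to $P(Y=y)/(2d)$ on $(y-d,y+d)$. We call a simple sequence *good* if $\|a\|^2<1/2$ and $\|f_a\|_\infty\le0.52$.

The index $4^j$ is at distance at least $4^{j-1}$ from all zones and all other digit indices. This gives a *separation property* for any sequence supported on digits and zones. If $4^{j_0-1}\ge n$, the contributions of the digits $j\ge j_0$ to $X_1,\dots,X_n$ are i.i.d. and independent of all remaining contributions.

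**Lemma 3.5.** *Let $a$ be simple, let $\Delta>0$ be a dyadic rational, and let $n\ge1$ and $\eta>0$. There is a sequence $b$, called a block, supported in a zone where $a$ vanishes, such that $a+b$ is simple, $\|b\|^2=\Delta$, and for all $v\ge0$,*
$$\sup_{E\in\mathcal B_n}|P_{a+b,v}(E)-P_{a,v+\Delta}(E)|\le\eta,\qquad\|f_{a+b,v}-f_{a,v+\Delta}\|_\infty\le\eta .$$

**Proof.** For large $l$, let $b$ consist of $4^l\Delta$ consecutive terms equal to $2^{-l}$. Place them in a long enough zone at distance at least $n$ from the support of $a$. Then $(X_t^b)_{1\le t\le n}$ is independent of $(X_t^a)_{1\le t\le n}$.

We have $|X_t^b-X_1^b|\le2n2^{-l}$ for $1\le t\le n$. By the central limit theorem, $(X_t^b)_{1\le t\le n}$ converges in law to $\sqrt\Delta(Z,\dots,Z)$ as $l\to\infty$. By the separation property, $(X_t^a)_{1\le t\le n}$ has a density. Convolution with a fixed density turns weak convergence into convergence in total variation. This proves the first bound for $v=0$.

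The second bound for $v=0$ follows because $f_a$ is a step function and the distribution function of $X_1^b$ converges uniformly. Adding a further independent Gaussian level increases neither distance. ∎

**Lemma 3.6.** *Let $a$ be good and let $L\ge1$ be an integer. Let $a^J$ be obtained by setting the digits $J+1,J+2,J+3$ of $a$ to zero, and put $d=2^{-J}$. Let $b$ range over nonnegative sequences supported in zones where $a$ vanishes.*

*(i) For each $n$ and $E\in\mathcal B_n$, we have $P_{a^J+b,v}(E)\to P_a(E)$ as $J\to\infty$, uniformly over $\|b\|^2+v\le Ld^2$.*

*(ii) For large $J$, $\|f_{a^J,Ld^2}\|_\infty\le(1+e^{-4L})\|f_a\|_\infty$.*

*(iii) For large $J$, if $\|b\|^2\le d^2/256$, then $a^J+b\in\mathcal R$ and $S(f_{a^J+b})<0$.*

**Proof.** In law, the deletion replaces $dU$ by $dU/8$. This multiplies the density by at most $8$.

(i) Along any choice of $b$ and $v$ with $J\to\infty$, the first $n$ coordinates converge in $\mathcal L^2$ to $(X_t^a)_{1\le t\le n}$. Fix $j_0$ with $4^{j_0-1}\ge n$ such that no digit $j\ge j_0$ of $a$ vanishes. By the separation property, the joint densities are bounded by $(8\cdot2^{j_0-2})^n$. Weak convergence with uniformly bounded densities implies convergence on every Borel set. Indeed, tightness reduces the claim to bounded sets, whose indicators can be approximated in $\mathcal L^1(\mathbb R^n)$ by continuous functions of compact support.

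(ii) In (7), $P(Y=y)\le2d\|f_a\|_\infty$. By Poisson summation, the density of $Y+\sqrt L\,dZ$ is at most
$$\|f_a\|_\infty\sup_x\,2d\sum_{k\in\mathbb Z}\varphi_{\sqrt Ld}(x-2dk)=\|f_a\|_\infty\Big(1+2\sum_{k\ge1}e^{-\pi^2k^2L/2}\Big)\le(1+e^{-4L})\|f_a\|_\infty .$$
Adding $dU/8$ preserves this bound.

(iii) The marginal density is at most $8\cdot0.52<5$, and the variance is at most $1$. Hence $a^J+b\in\mathcal R$. Its marginal law is that of $Y+W$, where $W$ is independent of $Y$ and
$$EW^2\le d^2/192+d^2/256<d^2/100.$$
By (7), the discrete entropy of $Y$ is $S(f_a)-\log(2d)$. By (A1), $S(f_a)\le\frac12\log(\pi e)$. Thus (A1) and (A2) give
$$S(Y+W)\le\frac12\log(\pi e)-\log(2d)+\frac12\log\frac{2\pi ed^2}{100}=\frac12\log\frac{\pi^2e^2}{200}<0.\qquad∎$$

**Proof of Theorem 2.1.** The first assertion follows from Lemma 3.3 and $EM_n^2\le\gamma(0)$.

By the ergodic theorem and **B.2**, the law with density $f_n$ almost surely converges to $\mu$, weakly and in second moment. By (A3),
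$$\limsup_n\widehat S_n\le S(\mu)\quad\text{almost surely}.$$
This settles the case $S(\mu)=-\infty$, so let $S(\mu)$ be finite. By (A1),
$$(\widehat S_n)_+^4\le C\Big(1+\frac1n\sum_{t=1}^nX_t^2+H_n^2\Big),$$
and the right side has bounded expectation. Uniform integrability gives $E(\widehat S_n-S(\mu))_+^2\to0$.

Let $h=r_n^{1/4}$. On the event $\{H_n\ge h\}$, (A2) gives
$$S(\mu)-\widehat S_n\le S_h(\mu)-S_h(\mu_n),$$
and Lemma 3.4 applies. On the event $\{H_n<h\}$, we use $\widehat S_n\ge\log H_n$. By **B.1** and (2),
$$P(H_n\le x)\le C(x^5/h^4)^{2/3}\le Cx^{2/3},\qquad0<x\le h.\tag{8}$$
Consequently, for large $n$,
$$E\big[(S(\mu)-\widehat S_n)_+^2;\,H_n<h\big]\le C\sum_{k\ge0}\Big(1+\log\frac{2^{k+1}}h\Big)^2(2^{-k}h)^{2/3}\to0.\qquad∎$$

**Proof of Corollary 2.1.** Let $h=r_n^{1/4}$. The expected relative entropy of $\mu_n*\varphi_h$ with respect to $\mu*\varphi_h$ equals $S_h(\mu)-ES_h(\mu_n)$, which tends to zero by Lemma 3.4. By Pinsker's inequality, $E\|(\mu_n-\mu)*\varphi_h\|_1\to0$. Further smoothing cannot increase this distance, so
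$$E\|f_n-f\|_1\le E\|(\mu_n-\mu)*\varphi_h\|_1+2P(H_n<h)+E\|f*\varphi_{H_n}-f\|_1 .$$
The second term tends to zero by (8). The third does so by **B.2** and bounded convergence. ∎

**Proof of Theorem 2.2.** We first describe a construction that will also serve for Theorem 2.3. An *$L$-step* replaces a good sequence $a$ by a simple sequence $a'=a^J+b$, where $b$ is a finite sum of blocks,
$$\|b\|^2=L4^{-J}\qquad\text{and}\qquad\|f_{a'}\|_\infty\le(1+2e^{-4L})\|f_a\|_\infty.\tag{9}$$
Start from the sequence with digits $2^{-j}$, $j\ge1$, and no other terms. Its marginal law is uniform on $[-1,1]$. Make $L$-steps for $L=1,2,\dots$ in turn, assuming that each is available for all large $J$.

Between steps we may *record* finitely many events. An event $F_i\in\bigcup_n\mathcal B_n$ may be recorded if its probability under the current sequence exceeds $1-2^{-i}$. We then fix a compact subset $K_i\subset F_i$, in the corresponding space $\mathbb R^n$, whose probability also exceeds $1-2^{-i}$.

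At each step choose $J$ so large that $\|a'-a\|\le2^{-L}$, that $\|a'\|^2<1/2$, and that $P_{a'}(K_i)>1-2^{-i}$ for all events recorded so far. The last requirement can be met by Lemma 3.6(i). All the sequences are good, because
$$\frac12\prod_{L\ge1}(1+2e^{-4L})<0.52.$$
They converge in $\ell^2$ to a sequence $a^*$, so their finite-dimensional laws converge weakly. The bound $0.52$ on the density and the lower bounds on the compact sets pass to the limit. Therefore
$$a^*\in\mathcal R,\qquad S(f_{a^*})\ge-\log0.52>\tfrac12,\qquad P_{a^*}(F_i)\ge1-2^{-i}\ \text{ for each recorded }F_i.\tag{10}$$

Now suppose that an estimator as in Theorem 2.2 exists. At step $L$, take $J$ so large that also $P(\sqrt L\,d|Z|\le\delta)>1-2^{-L}$, where $d=2^{-J}$. By Lemma 3.6(iii), $a^J$ lies in $\mathcal R$ and has negative entropy. Conditioning on $Z$ and using Fatou's lemma, we find $n_L\ge L$ such that
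$$P_{a^J,Ld^2}(T_{n_L}\le0)>1-2^{-L}.$$
Apply Lemma 3.5 to $a^J$ with $\Delta=Ld^2$, $n=n_L$ and small $\eta$. Together with Lemma 3.6(ii), this gives an $L$-step with $P_{a'}(T_{n_L}\le0)>1-2^{-L}$. Record $F_L=\{T_{n_L}\le0\}$.

By (10), $P_{a^*}(T_{n_L}\le0)\to1$ while $S(f_{a^*})>1/2$. This contradicts consistency for $a^*$ with $m=0$. ∎

**Proof of Theorem 2.3.** Fix $i\ge1$. For $n\ge i$, let
$$A_n=\{T_k>0\text{ for all }i\le k\le n\},\qquad q(a)=\lim_nP_a(A_n).$$
We claim that if $a$ is good and $q=q(a)>0$, then for each $L$ and all large $J$ there is an $L$-step with
$$q(a')\le q-\frac{q^2}{4000L}.\tag{11}$$

Let $\eta\in(0,q/2)$ be small, depending only on $q$, $L$ and $\|f_a\|_\infty$. Choose $N\ge i$ with $P_a(A_N)\le q+\eta$. By Lemma 3.6(i), for all large $J$ and $d=2^{-J}$,
$$q-\eta\le P_{a^J+b,v}(A_N)\le q+2\eta\qquad\text{whenever }\|b\|^2+v\le Ld^2.\tag{12}$$
For $k>N$, put $E_k=A_{k-1}\setminus A_k\in\mathcal B_k$. These events are disjoint. All sums over $k$ below start at $N+1$.

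*Step 1: converting the random level into blocks.* We convert variance in proportion to the probability that the estimator first becomes nonpositive. Put $\kappa=d^2/768$, $c^{(N+1)}=a^J$ and $v_{N+1}=Ld^2$. Given $c^{(k)}$ and $v_k$, define
$$Q_k=P_{c^{(k)},v_k},\qquad p_k=Q_k(E_k).$$
Choose a dyadic rational $\Delta_k$ with
$$\kappa p_k<\Delta_k\le\kappa(p_k+2^{-k}).$$
Apply Lemma 3.5 to $c^{(k)}$ with variance $\Delta_k$, with $n=k$ and with tolerance $\eta2^{-k-1}$. Add the resulting block to $c^{(k)}$ to obtain $c^{(k+1)}$, and set $v_{k+1}=v_k-\Delta_k$.

As far as the recursion is defined, Lemma 3.5 gives
$$|Q_l(E_k)-p_k|\le\eta2^{-k}\qquad(l\ge k).\tag{13}$$
By disjointness, $\sum_{k\le l}p_k\le1+\eta\le2$. Hence $\sum_{k\le l}\Delta_k\le3\kappa=d^2/256$. Thus $v_{l+1}>0$, and the recursion never stops.

*Step 2: a lower bound for $t=\sum_kp_k$.* Let $c^\infty$ be the $\ell^2$ limit of $c^{(k)}$. By Lemma 3.6(iii), it belongs to $\mathcal R$ and has negative entropy. Since $T_n$ is consistent for this process, $P_{c^\infty}(A_n)\to0$. With (12), this gives
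$$\sum_kP_{c^\infty}(E_k)=P_{c^\infty}(A_N)\ge q-\eta.\tag{14}$$

Put $s_k=\sum_{l\ge k}\Delta_l$, so that $0<s_k\le v_k\le Ld^2$. The block chosen at stage $l$ satisfies the conclusion of Lemma 3.5 also for $v=s_{l+1}$. Hence $P_{c^{(l)},s_l}$ and $P_{c^{(l+1)},s_{l+1}}$ differ by at most $\eta2^{-l-1}$ on $\mathcal B_l$. On each $\mathcal B_k$ these laws therefore converge in total variation, and the limit must be their weak limit $P_{c^\infty}$. It follows that
$$P_{c^\infty}(E_k)\le P_{c^{(k)},s_k}(E_k)+\eta2^{-k}.$$

The $N(0,s_k)$ density is at most $\sqrt{v_k/s_k}$ times the $N(0,v_k)$ density. Also $s_k\ge\kappa t_k$, where $t_k=\sum_{l\ge k}p_l$. Consequently,
$$P_{c^{(k)},s_k}(E_k)\le p_k\sqrt{\frac{Ld^2}{s_k}}\le2\sqrt{768L}\,\big(\sqrt{t_k}-\sqrt{t_{k+1}}\big).$$
Summing and using (14), we get $q-2\eta\le2\sqrt{768Lt}$. That is,
$$t\ge\frac{(q-2\eta)^2}{3072L}.\tag{15}$$

*Step 3: completing the $L$-step.* Choose $l>N$ with $\sum_{k\le l}p_k\ge t-\eta$. By (12) and (13),
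$$Q_l(A_l)=Q_l(A_N)-\sum_{k\le l}Q_l(E_k)\le q-t+4\eta .$$
Apply Lemma 3.5 to $c^{(l)}$ with the remaining variance $v_l$, which is dyadic, with $n=l$ and with tolerance $\eta$. Let $a'$ be $c^{(l)}$ plus this block. The squared norms of the blocks added to $a^J$ sum to $Ld^2$, and
$$q(a')\le P_{a'}(A_l)\le q-t+5\eta,\qquad\|f_{a'}-f_{a^J,Ld^2}\|_\infty\le2\eta .$$
For small enough $\eta$, Lemma 3.6(ii) gives (9), and (15) gives (11). The claim is proved.

*Step 4: iteration.* Run the construction from the proof of Theorem 2.2, treating $i=1,2,\dots$ in turn and never resetting $L$. For the current $i$, make the steps (11) as long as $q(a)\ge2^{-i}$. Each lowers $q(a)$ by at least $4^{-i}/(4000L)$. Since $\sum1/L=\infty$, we reach $q(a)<2^{-i}$ after finitely many steps. Then $P_a(A_n)<2^{-i}$ for some $n$. Record $F_i=A_n^{\mathsf c}$ and pass to $i+1$. If only finitely many steps are ever made, let $a^*$ be the last sequence.

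By (10), $a^*\in\mathcal R$, $S(f_{a^*})>1/2$, and
$$P_{a^*}(T_n\le0\text{ for some }n\ge i)\ge1-2^{-i}\qquad\text{for every }i.$$
These events decrease in $i$, so their intersection has probability one. ∎

**Proof of Corollary 2.2.** Let $\mathcal D$ be the set of densities bounded by $5$ with variance at most $1$. It contains all the marginal densities in question, shifted or not. By Lemma 3.1(i), $S$ is uniformly continuous on $\mathcal D$ for the $\mathcal L^1$ distance.

Fix a dense sequence in $\mathcal D$. Given an integrable density estimate $\tilde f_n$, let $g_n$ be the first member of this sequence whose distance from $\tilde f_n$ is within $1/n$ of the infimum. Then
$$\|g_n-f\|_1\le2\|\tilde f_n-f\|_1+1/n\qquad\text{for all }f\in\mathcal D.$$
Thus $T_n=S(g_n)$ inherits consistency from $\tilde f_n$, whether in probability or almost sure. Theorems 2.2 and 2.3 give the two assertions. ∎

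## 4 Appendix

We collect here the known results used above. All laws in (A1)–(A3) have finite variance. For these three facts, see Cover and Thomas [6].

**(A1)** A density $g$ with variance $s^2$ satisfies $-\log\|g\|_\infty\le S(g)\le\frac12\log(2\pi es^2)$. In particular, $S_h(\nu)\ge\log h$.

**(A2)** For a finite mixture $g=\sum p_kg_k$ of densities,
$$\sum p_kS(g_k)\le S(g)\le\sum p_kS(g_k)-\sum p_k\log p_k .$$
Convolution does not decrease entropy. Hence $S_h(\nu)\ge S(\nu)$, and $S_h(\nu)$ is nondecreasing in $h$.

**(A3)** If $\nu_n\to\nu$ weakly and the second moments converge to that of $\nu$, then $\limsup S(\nu_n)\le S(\nu)$. This follows from the weak lower semicontinuity of the relative entropy $D$ and the identity
$$S(\nu)=\tfrac12\log(2\pi)+\tfrac12\int x^2\,d\nu-D\big(\nu\,\|\,N(0,1)\big).$$

**(A4)** (Rio [15]; see also Bobkov [5].) If $Y_1,\dots,Y_N$ are independent and centered with $\sum EY_k^2=v>0$, then, with an absolute constant $C$,
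$$\mathcal W\Big(\sum Y_k,\sqrt v\,Z\Big)^2\le\frac Cv\sum EY_k^4 .$$
If $|Y_k|\le\alpha$ for all $k$, the right side is at most $C\alpha^2$. This bound extends to series converging in $\mathcal L^2$ by passing to the limit.

**(A5)** (Van der Corput's inequality.) For complex $z_1,\dots,z_n$ and $1\le K\le n$,
$$\Big|\frac1n\sum_{t=1}^nz_t\Big|^2\le\frac4K\sum_{k=0}^{K-1}\Big|\frac1n\sum_{t=1}^{n-k}z_{t+k}\bar z_t\Big| .$$

**(A6)** (The Efron–Stein inequality.) If $\Phi$ is a square integrable, real or complex function of countably many independent variables $\xi_k$, then
$$\operatorname{Var}\Phi\le\sum_kE\operatorname{Var}(\Phi\mid\xi_j,\ j\ne k).$$
Each conditional variance is at most $\operatorname{Var}\xi_k$ times the square of the Lipschitz constant of $\Phi$ in $\xi_k$, the other variables being held fixed.
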